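# Conjugate and cut loci in averaged non-coplanar orbital transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged minimum-energy transfer between Keplerian orbits when the orbital plane is free to move. The problem reduces to an analytic metric on S²×S². For a circular initial orbit we determine the cut time of every geodesic, the whole cut locus and the number of minimizers. The cut locus is a three-dimensional region whose boundary consists, except for one point, of cusps of the conjugate locus. For an arbitrary initial orbit we compute the trace of the cut locus on the coplanar and coaxial families. The injectivity radius of the metric is π/√5.

**Résumé.** *Lieu conjugué et lieu de coupure en transfert orbital moyenné non coplanaire.* On détermine le lieu de coupure d'une orbite circulaire pour le problème spatial. Pour une orbite quelconque, on calcule sa trace sur les familles coplanaire et coaxiale.

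## Version française abrégée

Avec une poussée hors du plan, la métrique moyennée est un cône sur une déformation de la métrique produit de S²×S², dont le rayon d'injectivité vaut π/√5. La sphère coplanaire y est plongée sans modification des distances. Au départ d'une orbite circulaire, chaque géodésique cesse de minimiser au premier zéro d'une fonction élémentaire. Modulo les rotations, le lieu de coupure est alors un disque fermé. Son bord, à un point près, est formé de points de rebroussement du lieu conjugué.

## 1. Introduction

Bonnard and Caillau [2,3] showed that averaged minimum-energy transfer between coplanar ellipses is governed by the metric

$$dr^2+\frac{r^2}{c^2}\,g_1,\qquad g_1=d\varphi^2+\frac{5\sin^2\varphi}{1+4\cos^2\varphi}\,d\theta^2 .$$

Here $r=\frac25n^{5/6}$ with $n$ the mean motion, $e=\sin\varphi$ is the eccentricity, $\theta$ is the argument of the pericenter, and $c=\sqrt{2/5}$. The main theorem of [3] says that the cut locus of a point of $(S^2,g_1)$ is an arc of the antipodal parallel ending at cusps of the conjugate locus. It was completed and extended to other spheres of revolution in [4,5,6]. Rotationally symmetric analogues in higher dimension are considered in [12].

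We remove the assumption of coplanarity. Let $(f_1,f_2,f_3)$ be the orthonormal frame of the orbit, with $f_1$ towards the pericenter and $f_3$ along the angular momentum. Let $M=\sum M_if_i$ be the adjoint vector dual to the angular velocity of this frame.

A unit thrust along $f_3$ leaves $n$ and $e$ unchanged. It turns the frame with angular velocity $n^{1/3}(1-e^2)^{-1/2}(\xi_1f_1+\xi_2f_2)$, where $\xi_1f_1+\xi_2f_2$ is the position of the satellite. The time averages of $\xi_1^2$, $\xi_2^2$ and $\xi_1\xi_2$ are $\frac12n^{-4/3}(1+4e^2)$, $\frac12n^{-4/3}(1-e^2)$ and $0$. In the normalization above, the averaged Hamiltonian is the time average divided by $n$. The spatial metric is therefore $dr^2+(r/c)^2g_2$, where $g_2$ has cometric

$$|p|^2=p_\varphi^2+\frac{1+4e^2}{5(1-e^2)}M_1^2+\frac15M_2^2+\frac{5-4e^2}{5e^2}M_3^2. \tag{1}$$

This averaged system is classical in astrodynamics. Edelbaum [9] integrated the coplanar and coaxial cases, and Marec and Vinh [10] treated general extremals. Conjugate points of coaxial transfers are studied in this literature, see [8]. Such results concern local optimality. To our knowledge, the cut locus has been determined only for the coplanar problem.

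This Note gives the following global results for the four-dimensional metric $g_2$.

* The injectivity radius is $\pi/\sqrt5$ (Theorem 3.1).
* For every initial orbit, the arc of [3] is still the exact place where coplanar geodesics lose optimality when all spatial transfers are allowed to compete (Theorem 3.2).
* For a circular initial orbit, the cut locus and the optimal synthesis are obtained completely (Theorem 3.3). By reversibility, this covers all transfers towards the geostationary orbit.

For $0<e<1$ we do not determine the whole cut locus.

## 2. Preliminaries

We write $\exp p$ for the point reached at time one by the geodesic with initial covector $p$ at $q_0$. The covector $p$ is *conjugate* if it is a critical point of $\exp$. It is a *cusp* if $\exp$ reads $(z,\zeta,w)\mapsto(z,\zeta,\zeta w+w^3)$ in suitable charts at $p$ and $\exp p$. The *cut time* $t_{\rm cut}(p)$ is the last time up to which $t\mapsto\exp(tp)$ is minimizing, and the corresponding points form the cut locus $\mathrm{Cut}(q_0)$. We use the following classical facts [14,15].

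**Proposition 2.1.** *On a compact Riemannian manifold:*

1. *The cut time is continuous. Before it, the geodesic is the unique minimizer, has no conjugate point and does not meet $\mathrm{Cut}(q_0)$.*
2. *Along a ray, the Jacobian of $\exp$ vanishes to an order equal to the dimension of the kernel of $d\exp$.*
3. *The injectivity radius is the smaller of the conjugate radius and half the length of a shortest closed geodesic.*

We describe an orbit by Pauli's two unit vectors

$$x=\cos\varphi\,f_3+\sin\varphi\,f_1,\qquad y=\cos\varphi\,f_3-\sin\varphi\,f_1 .$$

Ellipses with given $n$ fill the part $x\ne-y$ of $X=S^2\times S^2$. Circular orbits correspond to $x=y$, and degenerate ones ($e=1$) to $x=-y$.

A covector $(p_x,p_y)$ is encoded by $u=2x\times p_x\in x^\perp$ and $v=2y\times p_y\in y^\perp$. Throughout,

$$\kappa=\tfrac25,\qquad m=u+v=2M,\qquad a=|u|,\quad b=|v|,\quad s=\kappa|m|\le\tfrac25(a+b).$$

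We denote by $[\xi]$ the map $\xi\times\cdot$, by $R_\xi$ the rotation $e^{[\xi]}$, and by $\hat\xi$ the unit vector along $\xi$. We put $S_z=\sin z/z$.

**Lemma 2.1.** *The metric $g_2$ extends to an analytic metric on $X$, with*

$$|p|^2=\tfrac12\left(a^2+b^2-\kappa|m|^2\right)=\tfrac14|u-v|^2+\tfrac1{20}|m|^2 . \tag{2}$$

*The diagonal action of $O(3)$ and the maps $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(x,-y)$ are isometries. At $q_0=(x_0,y_0)$,*

$$\exp(u,v)=\left(R_{-\kappa m}R_ux_0,\ R_{-\kappa m}R_vy_0\right). \tag{3}$$

*Proof.* Let $\omega_i$ be the components of the infinitesimal rotation of the frame. The product metric $g_0=\frac12(|dx|^2+|dy|^2)$ equals

$$d\varphi^2+\cos^2\varphi\,\omega_1^2+\omega_2^2+\sin^2\varphi\,\omega_3^2 .$$

Comparison with (1) gives $|p|^2=|p|_0^2-2\kappa|M|^2$, which is (2). This form is positive definite and has the stated symmetries.

The Hamiltonian $\frac12|p|^2$ is the difference of two commuting functions. The flow of $\frac12|p|_0^2$ turns the two factors with angular velocities $u$ and $v$. The flow of $\kappa|M|^2$ turns both with angular velocity $\kappa m$. This gives (3). ∎

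Thus $g_2$ is the Cheeger deformation [7] of $S^2\times S^2$ studied by Müter [13], taken with a negative parameter. The next proof is Cheeger's submersion argument, read backwards.

**Proposition 2.2.** *For any $q_0$, the geodesic $t\mapsto\exp(tu,tv)$, $0\le t\le1$, is minimizing if $a\le\pi$ and $b\le\pi$.*

*Proof.* Let $\xi^*=(\xi\times x,\xi\times y)$. For a tangent vector $\eta$ and any covector $p$,

$$\langle p,\eta+\xi^*\rangle\le|p||\eta|+|M||\xi|\le|p|_0\left(|\eta|^2+\frac{|\xi|^2}{2\kappa}\right)^{1/2}.$$

Hence $|\eta+\xi^*|_0^2\le|\eta|^2+|\xi|^2/(2\kappa)$.

Let $q(t)$, $0\le t\le 1$, join $q_0$ to $\exp(u,v)$. Then $R_{t\kappa m}q(t)$ joins $q_0$ to $(R_ux_0,R_vy_0)$. The squared $g_0$-distance of these points is $\frac12(a^2+b^2)$, so

$$\tfrac12(a^2+b^2)\le\int_0^1|\dot q|^2dt+\tfrac\kappa2|m|^2 .$$

By (2), this is the assertion. ∎

We now compute the Jacobian $J$ of (3) with respect to the standard area forms. Put $\bar x=R_{u/2}x_0$ and define three symmetric matrices:

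* $A_u$ has eigenvalues $1$, $\frac a2\cot\frac a2$, $-\frac a2\tan\frac a2$ on $\hat u$, $\hat u\times\bar x$, $\bar x$;
* $A_v$ is defined in the same way from $v$ and $y_0$;
* $B$ has eigenvalue $\frac52$ on $m$, and $\mu=\frac{|m|}2\cot\frac s2$ on $m^\perp$.

Formulas with removable singularities are understood by continuity.

**Lemma 2.2.** *For any $q_0$, the conjugate covectors are the zeros of*

$$J=\kappa^3S_aS_bS_{s/2}^2\det(B-A_u-A_v). \tag{4}$$

*Proof.* Let $T_\xi=\int_0^1R_{t\xi}\,dt$, so that $(\delta R_\xi)R_{-\xi}=[T_\xi\delta\xi]$. Differentiating (3) gives

$$R_{\kappa m}\delta x=(T_u\delta u-\omega)\times R_ux_0,\qquad\omega=\kappa T_{\kappa m}\delta m,$$

and likewise for $y$.

The map $L_u:\delta u\mapsto T_u\delta u\times R_ux_0$ is the differential of the exponential of the round sphere, and has determinant $S_a$. With $k=\hat u\times x_0$ we have $T_uk\cdot R_uk=S_a$. Hence $\omega\times R_ux_0=L_uK_u\omega$, where

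$$K_u\omega=(\hat u\cdot\omega)\hat u+S_a^{-1}(R_uk\cdot\omega)\,k. \tag{5}$$

So $R_{\kappa m}\delta x=L_u(\delta u-K_u\omega)$. The identity $\det(I-FG)=\det(I-GF)$ now gives

$$J=S_aS_b\det\left(I_3-\kappa(K_u+K_v)T_{\kappa m}\right). \tag{6}$$

In the basis $(\hat u,\hat u\times\bar x,\bar x)$, formula (5) reads $K_u=A_u-\frac12[u]$. Moreover $(\kappa T_{\kappa m})^{-1}=B-\frac12[m]$ and $\det T_{\kappa m}=S_{s/2}^2$. The skew parts cancel because $m=u+v$, and (4) follows. ∎

## 3. The conjugate and cut loci

### 3.1. Arbitrary initial orbit

**Theorem 3.1.** *The injectivity radius of $(X,g_2)$ is $\pi/\sqrt5$. It is attained at circular orbits.*

*Proof.* Let $x_0=y_0$ and $u=v$. Then (4) gives $J=\sin a\,\sin(a/5)/(5a^2)$. This vanishes at $a=\pi$, where $|p|=\pi/\sqrt5$. For the lower bound we use Proposition 2.1(3).

*Conjugate points.* Suppose that $|p|<\pi/\sqrt5$, that is,

$$5|u-v|^2+|m|^2<4\pi^2 .$$

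We may assume $a\ge b$. By Proposition 2.2 we may also assume $a=\pi+\varepsilon$ with $\varepsilon\ge0$.

From $(a+b)^2\le|u-v|^2+|m|^2$ we get $b<\pi-\varepsilon$. From $2a\le|u-v|+|m|$ we get $a<\pi\sqrt{6/5}$, hence $\varepsilon<0.3$. The same inequality gives $5(2\pi-|m|)^2<4\pi^2-|m|^2$, hence $|m|>4\pi/3$.

Put $\tau=1-|m|^2/(4\pi^2)$, and let $\gamma$ be the angle between $u$ and $m$. Since $|u-v|=|2u-m|\ge2\pi\sin\gamma$,

$$\sin^2\gamma<\tau/5<1/9 .$$

As a function of $|m|^2\in[0,4\pi^2]$, $\mu$ is concave and decreases from $5/2$ to $\pi\cot\frac{2\pi}5>1$. Thus

$$1+\tfrac32\tau<\mu<\tfrac{2\pi}3\cot\tfrac{4\pi}{15}<1.89 .$$

It follows that $\hat u\cdot(B-I)^{-1}\hat u<\frac23+\frac2{15}<1$, so $B-I-\hat u\hat u^T$ is positive definite. We have $A_v\le I$, and $A_u\le\hat u\hat u^T$ on $\bar x^\perp$. Hence the form $B-A_u-A_v$ is positive definite on $\bar x^\perp$.

If $\varepsilon=0$, then (4) is a positive multiple of the determinant of this restriction, because $S_a\,\frac a2\tan\frac a2\to1$ as $a\to\pi$. If $\varepsilon>0$, then

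$$\bar x\cdot(A_u+A_v)\bar x\ge\varepsilon\cot\tfrac\varepsilon2>1.98,\qquad\bar x\cdot B\bar x\le\tfrac89\mu+\tfrac5{18}<1.96 .$$

The form is then negative on $\bar x$, so it is nondegenerate. In both cases $J\ne0$.

*Closed geodesics.* Suppose that $p\neq0$ has period one and $|p|<2\pi/\sqrt5$. Then $5|u-v|^2+|m|^2<16\pi^2$, so $s<2\pi$. Periodicity of the covector gives $R_{\kappa m}u=u$ and $R_{\kappa m}v=v$. Hence $u$ and $v$ are collinear, and we treat them as real numbers.

If both are nonzero, then $u-\kappa m$ and $v-\kappa m$ lie in $2\pi\mathbb Z$. So do $u-v$ and $m/5$, and the bound forces $p=0$. If, say, $v=0$, then $3a/5\ge2\pi$, which also contradicts the bound. ∎

Fix a unit vector $N$, and let $\rho$ be the half-turn about it. Orbits with $f_3=N$ form the northern hemisphere of the sphere $\Sigma=\{(x,\rho x)\}$. Here $(\theta,\varphi)$ are the spherical coordinates of $x$, and $g_2$ induces $g_1$ on $\Sigma$ by (1).

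**Theorem 3.2.** *The distance of $(X,g_2)$ restricts on $\Sigma$ to the distance of $g_1$. For every $q_0=(\theta_0,\varphi_0)\in\Sigma$, the cut locus in $X$ satisfies*

$$\mathrm{Cut}(q_0)\cap\Sigma=\left\{\varphi=\pi-\varphi_0,\ |\theta-\theta_0-\pi|\le\tfrac{4\pi}5\sin\varphi_0\right\}.$$

*This arc is also the cut locus of $q_0$ for $g_1$, and its extremities are conjugate points.*

*Proof.* If $v=\rho u$, then $m=2(u\cdot N)N$ and the geodesic (3) stays in $\Sigma$. These covectors form a plane, so they give all the geodesics of $\Sigma$ from $q_0$. By Proposition 2.2 they are minimizing in $X$ as long as $|u|\le\pi$.

For $|u|=\pi$ the endpoint is $x=-R_{-\frac45(u\cdot N)N}\,x_0$, which depends only on $u\cdot N$. On the circle $|u|=\pi$, this function has range $[-\pi\sin\varphi_0,\pi\sin\varphi_0]$. It is either constant or takes each interior value twice.

By Proposition 2.1(1), the cut point therefore occurs at $|u|=\pi$, both in $\Sigma$ and in $X$. The assertions on distances and cut loci follow. The extremities come from critical points of $u\cdot N$ on the circle, so they are conjugate. ∎

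In particular, two ellipses in the same oriented plane are joined by a unique minimizer in $X$, and it is coplanar.

The isometry $(x,y)\mapsto(x,-y)$ maps $\Sigma$ onto the *coaxial* family, whose eccentricity vectors are parallel to $N$. Within this family, the cut points of an ellipse are thus the ellipses with the opposite eccentricity vector whose angular momentum has turned by at least $\pi(1-\frac45\sqrt{1-e^2})$.

### 3.2. Circular initial orbit

From now on $q_0=(N,N)$, so $u,v\in N^\perp$. The group $O(2)$ fixing $N$ acts on pairs $(u,v)$ through all orthogonal maps of $N^\perp$, and $\exp$ is equivariant. Put

$$w=\det(N,u,v),\qquad\Delta(x,y)=\det(N,x,y),\qquad Z=\{\Delta=0\}.$$

Since $\Delta=-\sin2\varphi\;N\cdot f_2$, the set $Z$ consists of the ellipses whose minor axis is parallel to the initial plane, together with the circular and degenerate orbits.

We use the function

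$$h_z=\frac{1-z\cot z}{z^2}=\sum_{j\ge1}\frac2{j^2\pi^2-z^2},$$

which equals $1/3$ at $0$ and, for $z\geq 0$, increases between its poles. Define two analytic functions of $(u,v)$:

$$D=\tfrac52S_aS_b\cos s-S_s\,(S_b\cos a+S_a\cos b), \tag{7}$$

$$P=S_aS_bS_s\left(h_ah_b-\kappa h_s(h_a+h_b)\right).$$

Note that $D(0)=1/2$.

**Lemma 3.1.** *One has*

$$\Delta\circ\exp=\kappa\,wD,\qquad J=\tfrac12\kappa^2\,(D+2w^2P). \tag{8}$$

*Proof.* We have $\Delta\circ\exp=\det(R_{\kappa m}N,R_uN,R_vN)$. On $(N,u\times N,v\times N)$, these three vectors have components

$$(\cos s,\kappa S_s,\kappa S_s),\qquad(\cos a,S_a,0),\qquad(\cos b,0,S_b).$$

This gives the first identity.

Let $\omega'$ be the projection of $\omega$ on $N^\perp$, and let $C_u=a\cot a\,I+h_auu^T$ act on $N^\perp$. By (5),

$$K_u\omega=C_u\omega'-(\omega\cdot N)\,u\times N .$$

As $K_u+K_v$ takes values in $N^\perp$, the determinant in (6) can be computed on $N^\perp$. For $\delta m=\xi\hat m+\eta\,\hat m\times N$, the vector $\omega=\kappa T_{\kappa m}\delta m$ satisfies

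$$\omega'=\kappa(\xi\hat m+S_s\eta\,\hat m\times N),\qquad\omega\cdot N=-\kappa\eta\,(1-\cos s)/s .$$

Hence $\delta m-(K_u+K_v)\omega=(\kappa^{-1}C_{\kappa m}-C_u-C_v)\omega'$. Therefore $J=\kappa^2\,\Pi\det(\Lambda I+Y)$, where

$$\Pi=S_aS_bS_s,\qquad\Lambda=a\cot a+b\cot b-\tfrac52s\cot s,$$

$$Y=h_auu^T+h_bvv^T-\kappa h_smm^T .$$

Write $Y=(u\ v)\,Q\,(u\ v)^T$, where $Q$ is the matrix of the quadratic form

$$Q(\xi,\eta)=h_a\xi^2+h_b\eta^2-\kappa h_s(\xi+\eta)^2 .$$

Then

$$\operatorname{tr}Y=-\tfrac12-\Lambda,\qquad\det Y=w^2\det Q,\qquad D=-\Pi\Lambda,\qquad P=\Pi\det Q. \tag{9}$$

So $\det(\Lambda I+Y)=-\Lambda/2+w^2\det Q$, which gives the second identity. ∎

Every point of $Z$ is fixed by a reflection in $O(2)$, whereas no covector with $w\ne0$ is. The first identity therefore has the following consequence.

(∗) *If $w\ne0$ and $D=0$, then $\exp(u,v)$ is reached by a second geodesic of the same length.*

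Let $t_*(p)$ be the first positive zero of $t\mapsto D(tp)$, and consider the open set

$$U=\{p:\ D(tp)>0\text{ for }0\le t\le1\}.$$

**Lemma 3.2.** *There is a bounded open $O(2)$-invariant set $U'\supset U$ with the following properties.*

1. *$D>0$ and $s\le4\pi/3$ on $U'$, and $D=0$ on $\partial U'$.*
2. *$J\ne0$ on $U'$.*
3. *$P\ne0$ on $\partial U'$, except where $\{a,b\}=\{2\pi,\pi\}$ and $s=\pi$.*

*Proof.* The functions $D$ and $P$ are symmetric in $a$ and $b$, so we label them with $a\ge b$. Put $\bar s=\max(\pi,s)$ and

$$W=\{\,b<\bar s,\quad a<\pi+\bar s,\quad\min(a-\pi,b)<\pi\,\},\qquad U'=W\cap\{D>0\}.$$

*Proof of 1.* At a point of $\overline W$ with $s>\pi$ we have $\frac52s\le a+b\le2\pi+s$. Hence

$$\pi<s\le\tfrac{4\pi}3,\qquad\tfrac{3\pi}2<a\le\tfrac{7\pi}3,\qquad\tfrac\pi2<b\le\tfrac{4\pi}3. \tag{10}$$

At such a point $\cos a>0$, while $\cos b$, $\cos s$, $S_s$ and $h_s$ are negative. By (10), $W$ is bounded.

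We claim that $D\le0$ on $\partial W$. Note that $D=S_sS_a$ if $b=\pi$, and $D=-S_sS_b$ if $a=2\pi$. This settles the boundary points with $s\le\pi$. It also settles those with $s>\pi$ and $\min(a-\pi,b)=\pi$. Two cases remain, both with $s>\pi$.

* If $b=s$, then $a\le2\pi$ and $D=S_s\left(\frac32S_a\cos s-S_s\cos a\right)<0$.
* If $a=\pi+s$, then $b\le\pi$, $5s>2a$ and $D=S_s\left((1-\frac{5s}{2a})S_b\cos s-S_a\cos b\right)<0$.

Since $0\in W$, the claim gives $U\subset U'$ and assertion 1.

*Proof of 2 and 3.* If $a<\pi$, the cut time exceeds one by Proposition 2.2, so $J\ne0$. Then $D\neq0$ as well, by (8) if $w=0$ and by (∗) if $w\ne0$. So we may assume $a\ge\pi$.

We first show that $P>0$ at every point of $\overline W$ where $a>\pi$, $D\ge0$ and $\Pi\ne0$. If $\Pi<0$, then $\Lambda\ge0$ and $\operatorname{tr}Y<0$ by (9), so $Q$ takes a negative value. In that case it is enough to find a positive value of $Q$.

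*Case $s<\pi$.* Here $b<\pi<a<2\pi$, so $\Pi<0$ and $h_b\ge1/3$.

* If $a\ge5\pi/4$, then $h_a\ge h_{5\pi/4}>-1/3$, so $Q(1,-1)>0$.
* If $s\le b$, then $h_s\le h_b$, so $Q(0,1)>0$.
* Otherwise $s<\frac25(\frac{5\pi}4+s)$, that is, $s<5\pi/6$. Then $h_s<h_{5\pi/6}<0.81$, so $\kappa h_s<1/3$ and $Q(0,1)>0$.

*Case $s>\pi$.* By (10) we have $h_s<0$. Moreover $h_a>0$ if $a<2\pi$, and $h_b>0$ if $b<\pi$. At least one of these two conditions holds.

* If both hold, then $\Pi>0$ and $Q$ is positive definite.
* If only one holds, then $\Pi<0$, and $Q(1,0)$ or $Q(0,1)$ is positive.

Thus $P>0$ in all cases. Every $p\in U'$ with $a\ge\pi$ is a limit of such points $tp$ as $t\downarrow1$. Hence $P(p)\ge0$, and $J(p)>0$ by (8). This proves 2.

For 3, it remains to consider the points where $D=\Pi=0$. By (7), at least two of $S_a,S_b,S_s$ vanish there. The function $S_zh_z=(\sin z-z\cos z)/z^3$ is nonzero at positive multiples of $\pi$. So if exactly two of them vanish, exactly one of the three terms of $P$ is nonzero. If all three vanish, then $s=b=\pi$, and $a+b\ge5\pi/2$ forces $a=2\pi$. ∎

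Covectors with $w=0$ can be written $u=(3\alpha+2\beta)\nu$, $v=(2\alpha+3\beta)\nu$, with $\nu$ a unit vector of $N^\perp$. Then $s=2|\alpha+\beta|$, and (3) and (7) become

$$\exp(u,v)=(R_{\alpha\nu}N,R_{\beta\nu}N),\qquad D=\frac{S_{2\alpha+3\beta}\sin\alpha+S_{3\alpha+2\beta}\sin\beta}{2(\alpha+\beta)}. \tag{11}$$

Let $\Omega$ be the set of $(\alpha,\beta)\in\mathbb R^2$ such that this function is positive on the segment from $0$ to $(\alpha,\beta)$. We can now state the main result.

**Theorem 3.3.** *Let $q_0=(N,N)$ be a circular orbit in $(X,g_2)$.*

1. *The cut time of every geodesic from $q_0$ is $t_*$, the first zero of (7) along its ray. The first conjugate time is the first zero of $D+2w^2P$.*
2. *The cut locus is the three-dimensional set*
$$\mathrm{Cut}(q_0)=Z\setminus\{(R_{\alpha\nu}N,R_{\beta\nu}N):\ (\alpha,\beta)\in\Omega,\ \nu\perp N,\ |\nu|=1\}.$$
*Its quotient by the rotations about $N$ is a closed topological disc, whose boundary is the image of $\partial\Omega$.*
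3. *A cut point over the interior of the disc is reached by exactly two minimizers, and is conjugate along neither. The only exceptions are the degenerate orbits $(N,-N)$ and $(-N,N)$, each reached by two circles of minimizers.*
4. *A cut point over the boundary of the disc is reached by exactly one minimizer, and is a cusp of the first conjugate locus. The only exception is the reversed circular orbit $(-N,-N)$, reached by one circle of minimizers.*

*Proof.* **Cut time.** We use the covering argument of Hadamard, a standard tool in geometric control (see [1]).

Gram matrices identify $\{w\ne0\}/O(2)$ with the cone of positive definite $2\times2$ matrices. The Gram matrix of $(N,x,y)$ identifies $(X\setminus Z)/O(2)$ with the convex set $\mathcal E$ of positive definite $3\times3$ matrices with unit diagonal, and $X/O(2)$ with $\overline{\mathcal E}$. The actions on $\{w\ne0\}$ and on $X\setminus Z$ are free.

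Let $V\subset V'$ be the quotients of $U\cap\{w\ne0\}$ and $U'\cap\{w\ne0\}$. By (8) and Lemma 3.2, $\exp$ induces a local diffeomorphism $\Phi:V'\to\mathcal E$. It is proper, because $U'$ is bounded and $wD$ vanishes on the boundary of $U'\cap\{w\ne0\}$. So $\Phi$ is a covering of a simply connected space, and it is injective on each component of $V'$.

The set $V$ is connected, since it is stable under contraction and contains all small positive definite matrices. Hence $\Phi$ is injective on $V$.

By (∗), $t_{\rm cut}\le t_*$ when $w\ne0$. Together with (8), this shows that every minimizer ending outside $Z$ has its covector in $U\cap\{w\ne0\}$. In particular $\Phi(V)=\mathcal E$.

Now let $p\in U$ with $w\ne0$. By injectivity, the covector of a minimizer to $\exp p$ lies in the $O(2)$-orbit of $p$. It has the same norm, so $p$ is minimizing. Thus $t_{\rm cut}=t_*$ on the dense set $\{w\ne0\}$.

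By continuity, $D(t_{\rm cut}(p)p)=0$ for every $p\ne0$, so $t_{\rm cut}\ge t_*$. Suppose that the inequality is strict for some $p$ with $w=0$. Then $J=\kappa^2D/2$ vanishes before the cut time, which is impossible. With (8), this proves 1.

Consequently $\mathrm{Cut}(q_0)=X\setminus\exp U$, which is the formula in 2. Moreover $\partial U\subset\partial U'$. By (8) and Lemma 3.2(3), a covector of $\partial U$ with $w\ne0$ is not conjugate, unless $\{a,b\}=\{2\pi,\pi\}$ and $s=\pi$. We call these two classes modulo $O(2)$ *exceptional*. By (3), their images are $(-N,N)$ and $(N,-N)$.

**Number of minimizers.** We show that the induced map $\overline U/O(2)\to\overline{\mathcal E}$ is injective. Since $V$ is dense, the fibre over a point $z$ is

$$\bigcap_{\delta>0}\overline{(\Phi|_V)^{-1}\left(\mathcal E\cap\{|z'-z|<\delta\}\right)} .$$

As $\mathcal E$ is convex, this is a decreasing intersection of compact connected sets. So the fibre is connected.

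A class that is not conjugate is isolated in its fibre, by equivariance and local injectivity of $\exp$. The other classes are exceptional or have $w=0$. By (11) and the boundedness of $U$, a fibre contains only finitely many of those. Hence each fibre is a single point.

It follows that $\mathrm{Cut}(q_0)/O(2)$ is homeomorphic to $\partial U/O(2)$. By continuity of $t_*$, the latter is homeomorphic to the disc of positive semidefinite $2\times2$ matrices of trace one, whose boundary is $\{w=0\}$. On $Z$, the orbits of $O(2)$ and $SO(2)$ coincide. This completes 2.

It also follows that the minimizers to a point form a single orbit of its stabilizer. For a cut point other than $(-N,-N)$ and $(\pm N,\mp N)$, the stabilizer is generated by one reflection. There are thus two minimizers if $w\ne0$, and one if $w=0$.

The three remaining points are fixed by $O(2)$, so their minimizing covectors are conjugate. If such a covector has $w=0$, then $\alpha,\beta\in\pi\mathbb Z$ in (11). The bound $s\le4\pi/3$ forces $\alpha+\beta=0$, so the point is $(-N,-N)$. Hence $(\pm N,\mp N)$ are reached by the exceptional classes, each made of two circles. The point $(-N,-N)$ is reached by a class with $w=0$, which is one circle.

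**Cusps.** Let $p\in\partial U$ with $w=0$ and $\exp p=(x,y)\ne(-N,-N)$. Up to exchanging the factors, $x\ne\pm N$.

Near $\exp p$ we use coordinates $(\theta,\alpha,\beta,\Delta)$. Here $\theta$ is the longitude of the plane containing $N$ and $x$. The coordinates $\alpha$ and $\beta$ are the signed angles from $N$ to $x$ and to the projection of $y$ on this plane. By (11), the pullbacks of $\theta,\alpha,\beta$ together with $w$ are coordinates near $p$. In these charts,

$$\exp(\theta,\alpha,\beta,w)=(\theta,\alpha,\beta,F),\qquad F=\kappa\,wD .$$

The kernel of $d\exp$ at $p$ is therefore a line. By Proposition 2.1(2) and (8), $D$ has a simple zero at $p$ along its ray. So the differential of $F_w$ along $\{w=0\}$ is nonzero at $p$.

Comparing the Jacobian in these charts with (8) gives

$$\partial_w(wD)=\lambda\,(D+2w^2P),$$

with $\lambda$ analytic. On $\{w=0\}$ this reads $D=\lambda D$, so $\lambda=1$ there. By reflection symmetry, $D=D_2w^2+O(w^4)$ on the $w$-axis through $p$. The terms in $w^2$ give $3D_2=D_2+2P(p)$. Hence $D_2=P(p)$, which is nonzero by Lemma 3.2(3).

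At $p$ we thus have $F_w=F_{ww}=0$, $F_{www}\ne0$ and $dF_w\ne0$. These are the Whitney–Morin conditions for a cusp [11]. Since $p$ is minimizing, it is a first conjugate point. ∎

We finally return to the five-dimensional elliptic domain $\{r>0,\ x\ne-y\}$, with the metric $dr^2+(r/c)^2g_2$. Let $d$ denote the distance of $g_2$.

**Corollary 3.1.** *Let the initial orbit $(r_0,q_0)$ be circular, and let $(r_1,q_1)$ be an ellipse.*

1. *If $d(q_0,q_1)\ge c\pi$, there is no optimal transfer.*
2. *If $d(q_0,q_1)<c\pi$, there is exactly one optimal transfer when $q_1\notin Z$. There are exactly two when $q_1$ lies over the interior of the disc of Theorem 3.3.*
3. *If the target is circular with inclination $i\in[0,\pi]$, then*
$$d^2=5i^2\ \text{ for } i\le\pi/5,\qquad d^2=\pi^2-\tfrac54(\pi-i)^2\ \text{ for } i\ge\pi/5 .$$
*For $i\le\pi/5$ the optimal transfer is unique and stays circular. For $\pi/5<i<(1-2\sqrt3/5)\pi$ there are exactly two, through eccentric orbits. For larger $i$ there is none.*

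*Proof.* A curve $(r,q)$ has the same length as the plane curve with polar coordinates $(r,\ell/c)$, where $\ell$ is the arclength of $q$. So minimizers in $(0,\infty)\times X$ exist exactly when $d<c\pi$, and they then correspond bijectively to minimizers in $X$.

The set $\{x=-y\}$ has codimension two, so removing it does not change the infimum of lengths. It is contained in $Z$. By (8), a minimizer with $w\ne0$ avoids $Z$ between its endpoints. This proves 1 and 2.

For 3, take $u=v$ with $a=5i$ if $i\le\pi/5$, and take $a=b=\pi$ with $s=\pi-i$ otherwise. By (3), these covectors reach a circular orbit of inclination $i$. They are minimizing by Proposition 2.2, and (2) gives $d$. The second family has $w\ne0$ for $\pi/5<i<\pi$. The counts follow from Theorem 3.3 and the condition $d^2<2\pi^2/5$. ∎
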